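\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{prior}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Random Tverberg partitions need not have a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Split $N$ independent points from a continuous distribution on $\R^d$ at random into $m$ classes, and ask whether the convex hulls of the classes have a common point. Cover found a sharp threshold for $m=2$ and $d\to\infty$. De Loera and Hogan found one for $m\to\infty$, with classes of equal size drawn from a fixed balanced distribution. We show that the natural common extension is false. For each fixed $m\ge3$ we construct distributions for which the probability stays away from both $0$ and $1$ whenever $d\to\infty$ and $N/d$ tends to a limit strictly between $2(m-1)$ and $m(1+\frac12+\dots+\frac1{m-1})$. When $m\to\infty$ and $d$ grows fast enough, the number of points needed can even be asymptotically exponentially distributed. In the other direction, the threshold is sharp for all balanced continuous distributions when $m+d\to\infty$, and for all distributions when $d=o(m)$.
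\end{abstract}

\section{Introduction}

This paper examines how far the threshold phenomena known for random data classes extend. We start with the statistical background.

In binary logistic regression, the maximum likelihood estimate (MLE) exists exactly when the two data classes overlap \cite{AA}. For data from a continuous distribution on $\R^d$, this almost surely means that the two convex hulls meet. Cover \cite{Cover} computed the probability of this event for independent uniform labels. As $d\to\infty$, it tends to $0$ with $(2-\epsilon)d$ points and to $1$ with $(2+\epsilon)d$ points, whatever the distribution. Cand\`es and Sur \cite{CS} found a similar transition for Gaussian data with labels that depend on the covariates.

With $m$ classes, the analogous event is that the classes form a \emph{Tverberg partition}: all $m$ convex hulls share a point. De Loera and Hogan \cite{DH} used this event to guarantee MLEs in multi-class regression and to approach the computation of centerpoints. They considered distributions that are \emph{balanced}, meaning that every hyperplane through some fixed point bisects the mass. For a fixed balanced continuous distribution and $m\to\infty$, their proof shows that the probability jumps from $0$ to $1$ between $(1-\epsilon)\log_2m$ and $(1+\epsilon)\log_2m$ points per class.

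These two results suggest a question: \emph{Is the threshold sharp for every continuous distribution, once the dimension or the number of classes is large?} We show that the answer is no, already for three classes, and also when both parameters tend to infinity.

\section*{Consequences of the geometric results}

The theorem of De Loera and Hogan has two restrictions: the distribution is balanced and the dimension is fixed. Table~\ref{tab} shows that, for random labels, sharpness survives the removal of either restriction but not of both.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|l}
\textbf{Regime}&\textbf{Distributions}&\textbf{Sharp?}&\textbf{Source}\\ \hline
$m=2$, $d\to\infty$&continuous&yes&\cite{Cover}\\
$m\to\infty$, $d$ fixed&fixed, balanced, continuous&yes&\cite{DH}\\ \hline
$m\ge3$ fixed, $d\to\infty$&continuous&not always&Theorem~\ref{coarse}\\
$m\to\infty$, $d$ large enough&continuous&not always&Theorem~\ref{expo}\\
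$m+d\to\infty$&balanced, continuous&yes&Corollary~\ref{allbal}\\
$d=o(m)$&arbitrary&yes&Theorem~\ref{many}
\end{tabular}
\caption{Sharpness of the threshold for a common point. The second row concerns classes of equal size, and the others concern independent uniform labels.}
\label{tab}
\end{table}

The table also describes the existence of a multi-class logistic estimator. In the margin-vector approach of Zou, Zhu and Hastie \cite{ZZH}, with affine scores, one minimizes
\[
\sum_i\ln\bigl(1+e^{-f_{c_i}(x_i)}\bigr)\qquad\text{subject to } f_1+\dots+f_m=0,
\]
where $c_i$ is the label of $x_i$. For $m=2$ this is ordinary logistic regression. A unique minimizer exists exactly when no nonzero feasible $f$ has $f_{c_i}(x_i)\ge0$ for all $i$. For continuous data this is almost surely the Tverberg property (Lemma~\ref{sep}). Hence the existence of this estimator need not undergo a phase transition when $m\ge3$. One-vs-one regression behaves differently, because for fixed $m$ Cover's theorem applies to each pair of classes.

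The construction also shows how fragile a common point can be. For each fixed $m\ge3$ and large $d$, there are distributions for which $2d$ points per class give a common point, while about $d\ln m$ points per class are needed to withstand an arbitrarily slowly growing number of outliers. The same gap can separate $m-1$ classes from $m$ classes.

Section~\ref{results} states the results and Section~\ref{proofs} proves them.

\section{Geometric results: thresholds in stochastic Tverberg theorems}\label{results}

Tverberg's theorem \cite{Tv} says that any $(m-1)(d+1)+1$ points in $\R^d$ have a Tverberg partition into $m$ classes. A partition has \emph{tolerance} $t$ if it stays Tverberg after the removal of any $t$ or fewer points. We also refer to the classes as colors. A distribution is \emph{continuous} if it has a density, and ``with high probability'' means with probability tending to one.

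We use the two models of \cite{DH}. The \emph{random allocation} $\mathcal R_{m,N,D}$ consists of $N$ independent points with law $D$, colored independently and uniformly from $[m]$. The \emph{random equi-partition} $\mathcal E_{m,n,D}$ has $n$ independent points of each color. For an average class size $n>0$, put
\[
p(n)=\pr\bigl(\mathcal R_{m,\lfloor mn\rfloor,D}\text{ is Tverberg}\bigr).
\]
A sequence of triples $(m,d,D)$ with $m\ge2$ and $d\ge1$ has a \emph{sharp threshold} if there are numbers $n^*$ such that $p((1-\epsilon)n^*)\to0$ and $p((1+\epsilon)n^*)\to1$ for every $\epsilon\in(0,1)$.

\subsection*{Prior stochastic Tverberg theorems}

\begin{prior}[Cover \cite{Cover}]
If $D$ is continuous on $\R^d$, then $\mathcal R_{2,N,D}$ is Tverberg with probability $\pr(\Bin(N-1,\frac12)\ge d+1)$.
\end{prior}

\begin{prior}[De Loera and Hogan \cite{DH}]
Fix $\epsilon>0$ and a balanced continuous distribution $D$, and let $m\to\infty$. With high probability, $\mathcal E_{m,n,D}$ is Tverberg if $n\ge(1+\epsilon)\log_2m$ and is not Tverberg if $n\le(1-\epsilon)\log_2m$.
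\end{prior}

For arbitrary point sets, Sober\'on \cite{Sob} showed that random partitions have asymptotically optimal tolerance when $m$ and $d$ are fixed. Lopez and Sober\'on \cite{LS} found the order of the second term for the best partition. Dutta and Pisula \cite{DP} showed that a random partition of order $m^2d\log m$ points is likely to be Tverberg. These results bound the number of points needed. To our knowledge, the sharpness of the transition for general distributions and $m\ge3$ had not been decided.

\subsection*{New stochastic geometric theorems}

Write $H_k=1+\frac12+\dots+\frac1k$. The numbers $2-2/m$ and $H_{m-1}$ agree for $m=2$, and the second is larger for every $m\ge3$.

\begin{theorem}[No sharp threshold for three or more colors]\label{coarse}
Fix $m\ge3$. There are continuous distributions $D_d$ on $\R^d$ such that, for every $\alpha$ with $2-2/m<\alpha<H_{m-1}$,
\[
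0<\liminf_{d\to\infty}p(\alpha d)\le\limsup_{d\to\infty}p(\alpha d)<1 .
\]
\end{theorem}

For three colors this range is $4d<N<4.5d$. For large $m$ its endpoints differ by a factor of about $\frac12\ln m$. The distance of the probabilities from $0$ and $1$ depends on $m$ and $\alpha$. In the next result the conclusions hold with high probability.

\begin{theorem}[The price of a few outliers or of one color]\label{fragile}
Fix $m\ge3$, and let $N=\lfloor\alpha md\rfloor$ with $\alpha$ fixed and $d\to\infty$.
\begin{enumerate}
\item For any integers $t_d\to\infty$ there are continuous distributions $D_d$ on $\R^d$ with the following property. For every $\alpha\in(2-\frac2m,H_{m-1})$, with high probability $\mathcal R_{m,N,D_d}$ is Tverberg but does not have tolerance $t_d$.
\item There are continuous distributions $D_d$ on $\R^d$ with the following property. For every $\alpha\in(2-\frac2{m-1},H_{m-1})$, with high probability every $m-1$ of the hulls in $\mathcal R_{m,N,D_d}$ have a common point, but all $m$ do not.
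\end{enumerate}
\end{theorem}

Part 2 concerns the random analogue of Reay's relaxation of Tverberg's theorem \cite{Reay}. It is also an ingredient of our main example, in which the number of colors grows as it does in \cite{DH}.

\begin{theorem}[An exponential law]\label{expo}
There are dimensions $d_m$, continuous distributions $D_m$ on $\R^{d_m}$ and numbers $n_m$ such that
\[
\lim_{m\to\infty}p(xn_m)=1-e^{-x}\qquad\text{for every }x>0 .
\]
\end{theorem}

No increasing property has a slower transition. Splitting a sample into $s$ independent parts gives $1-p(sn)\le(1-p(n))^s$, as in \cite{BT}, and the exponential law is the case of equality.

The remaining results show that such examples must be unbalanced, and that their dimension must be at least of order $m$. The first of them also shows that the lower endpoints in Theorems~\ref{coarse} and \ref{fragile} cannot be decreased.

\begin{theorem}[Cover's threshold for balanced distributions]\label{bal}
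Fix $m\ge2$ and $\alpha>0$. Let $D_d$ be continuous on $\R^d$, let $N=\lfloor\alpha md\rfloor$, and let $d\to\infty$.
\begin{enumerate}
\item If $\alpha<2-2/m$, then with high probability $\mathcal R_{m,N,D_d}$ is not Tverberg.
\item If $\alpha>2-2/m$ and each $D_d$ is balanced, then with high probability $\mathcal R_{m,N,D_d}$ is Tverberg with tolerance $\lfloor\eta d\rfloor$, where $\eta=\eta(m,\alpha)>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Sharpness when the colors outnumber the dimensions]\label{many}
Let $D$ be any distribution on $\R^d$ and let $m>d+1$. Let $P(\lambda)$ be the probability that $m$ independent Poisson processes of intensity $\lambda D$ form a Tverberg partition. Then
\[
\lambda P'(\lambda)\ge\frac1{10}\ln\Bigl(\frac m{d+1}\Bigr)P(\lambda)\bigl(1-P(\lambda)\bigr).
\]
In particular, every sequence with $d=o(m)$ has a sharp threshold.
\end{theorem}

\begin{corollary}\label{allbal}
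Every sequence of balanced continuous distributions with $m+d\to\infty$ has a sharp threshold.
\end{corollary}

\noindent\textbf{Remark.} Theorems~\ref{coarse}--\ref{bal} also hold for equi-partitions. The class sizes there are much larger than $\ln m$, so the two models can be compared by monotonicity. We do not estimate $d_m$ in Theorem~\ref{expo}, and we do not know whether sharpness can fail as $m\to\infty$ with $d$ polynomial in $m$.

\section{Proofs of the stochastic results}\label{proofs}

\subsection*{Separators}

We identify $x\in\R^d$ with the ray through $(1,x)\in\R^{d+1}$, so that every vector $y=(y_0,\dots,y_d)$ with $y_0>0$ represents a point. An \emph{array} is a sequence $\beta=(\beta_k)$ of vectors in $\R^m$, one for each coordinate $k$. It gives a vector $y$ of color $c$ the \emph{score} $\sum_k y_k\beta_{k,c}$.

For $S\subseteq[m]$ with $|S|\ge2$, let $W_S\subset\R^m$ be the space of vectors supported on $S$ whose entries sum to zero. For one color, put $W_{\{c\}}=\R e_c$. An array with entries in $W_{[m]}$ is a \emph{separator} if all scores are positive. It is a \emph{weak separator} if it is nonzero and all scores are nonnegative. Equivalently, it is a tuple of affine functions $f_1,\dots,f_m$ with sum zero, and the scores are the values $f_{c_i}(x_i)$.

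A family of colored vectors \emph{exhausts} a finite set $I$ of coordinates \emph{for} $S$ if no nonzero array supported on $I$, with entries in $W_S$, makes all scores nonnegative. When $S$ is not mentioned, it is $[m]$. Exhausting all coordinates for $\{c\}$ means that the origin is interior to the convex hull of the vectors of color $c$. Having a separator and exhausting $I$ are both open conditions on the vectors.

The first assertion below is the dual form of Sarkaria's construction \cite{Sar}.

\begin{lemma}\label{sep}
A colored point set is Tverberg if and only if it has no separator. For independent points from a continuous distribution, it is almost surely Tverberg if and only if it has no weak separator.
\end{lemma}

\begin{proof}
By Gordan's theorem, there is no separator exactly when there are weights $w_i\ge0$, not all zero, such that $\sum_{i:c_i=c}w_iy_i$ does not depend on $c$. This vector represents a common point of the hulls.

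Now fix the colors, and suppose that there are both a common point $z$ and a weak separator $f$. Then $f_c(z)=0$ for all $c$, so some $f_c$ is nonconstant. Translating that class by any positive multiple of $\nabla f_c$ leaves no common point, since $\sum_af_a$ would be positive there. The configuration therefore lies on the boundary of the semialgebraic set of Tverberg configurations. This boundary has measure zero.
\end{proof}

In particular, if $|S|\ge2$ and the points exhaust all coordinates for $S$, then the hulls of the colors in $S$ have a common point. The next lemma is the counting argument of Wendel \cite{Wendel} and Cover.

\begin{lemma}\label{count}
\begin{enumerate}
\item Take $B$ independent vectors in $\R^w$ with given colors, and suppose that the law of each direction is invariant under $y\mapsto-y$. Let $W$ be a subspace of $\R^m$. The probability that some array with entries in $W$ makes all scores positive is at most $\pr(\Bin(B,\frac12)\le w\dim W)$.
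\item Let $|S|=k$. Let $a>2-2/k$ if $k\ge2$, and let $a>2$ if $k=1$. Give each color, independently, $\Poi(\lambda)$ standard Gaussian vectors in $\R^w$, where $\lambda\ge aw$. They exhaust all coordinates for $S$ with probability at least $1-Ce^{-\kappa\lambda}$, where $C,\kappa>0$ depend only on $k$ and $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, condition on the lines spanned by the vectors. All $2^B$ choices of signs are equally likely. The successful choices correspond to regions of an arrangement of $B$ hyperplanes in dimension $w\dim W$, and there are at most $\sum_{i\le w\dim W}\binom Bi$ regions.

For part 2, suppose that a nonzero array with entries in $W_S$ makes all scores nonnegative. Let $S'\subseteq S$ be the set of colors whose linear functional is nonzero, and put $l=|S'|$. The entries of the array lie in $W_{S'}$. An arbitrarily small perturbation of the vectors with colors in $S'$ makes their scores positive. Boundaries of semialgebraic sets are null, so almost surely some array with entries in $W_{S'}$ gives positive scores to these vectors without perturbation.

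If $k\ge2$, then $l\ge2$, and by part 1 this has probability at most $\pr(\Poi(l\lambda/2)\le(l-1)w)$. If $k=1$, the bound is $\pr(\Poi(\lambda/2)\le w)$. Since $(l-1)/l\le1-1/k$, Chernoff's bound and a sum over $S'$ finish the proof.
\end{proof}

\subsection*{The staircase}

We use two conventions in the constructions.

First, we describe a measure $\mu$ of total mass $(1+o(1))d$, normalize it to obtain $D_d$, and let the colors be independent Poisson processes of intensity $\alpha\mu$. If $\alpha'<\alpha<\alpha''$, then $\mathcal R_{m,\lfloor\alpha md\rfloor,D_d}$ can be coupled to lie between the Poisson samples for $\alpha'$ and $\alpha''$ with high probability. All properties considered are monotone, so it suffices to treat Poisson samples with rational $\alpha$.

Second, we will prove statements of the form ``on the event $E$, a property holds for all large $M$'', where the required size of $M$ depends on the outcome. The probability that $E$ occurs and the property fails then tends to zero as $M\to\infty$. For each $d$, we fix $M$ so that this probability is below $1/d$ for the first $d$ positive rationals $\alpha$ in some enumeration. Small parameters are fixed in the same way, in the order in which they are used. The resulting distributions do not depend on $\alpha$.

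For each color, take an independent Poisson process of rate $\alpha$ on $[0,\infty)$. Attach to each arrival $u$ its own sequence $g_0,g_1,\dots$ of independent standard Gaussians. \emph{Layer} $j$ consists of the arrivals in $[j^2,(j+1)^2)$. Given $M>1$, an arrival $u\le d$ in layer $j$ produces the vector $y\in\R^{d+1}$ with
\begin{equation}\label{stair}
y_k=\begin{cases}
|g_k|\,M^{ku},&0\le k\le u,\\[2pt]
g_k\,M^{kj^2+\lfloor u\rfloor(u-j^2)},&u<k\le d.
\end{cases}
\end{equation}
We call these colored vectors the \emph{staircase}. Those in layers $j\ge L$ form its \emph{$L$-tail}. Given $u$, the vector $y$ has a density and $y_0>0$, so the points represented have a continuous law. The vectors of layer $0$ are $(|g_0|,g_1,\dots,g_d)$ and do not depend on $M$.

Here is the idea. For large $M$, a separator must use the coordinates in increasing order as $u$ increases. Below the diagonal $k=u$ the coordinates are positive, and each one serves $H_{m-1}$ points per color on average. Above the diagonal they are symmetric, and each serves only $2-2/m$. When $\alpha$ lies between these rates, a separator well below the diagonal can stay below it, while one pushed above it runs out of coordinates. The first few points can thus decide the outcome.

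The stretching comes from Bukh, Matou\v sek and Nivasch \cite{BMN}. Lemma~\ref{slow} adapts the description of Tverberg partitions of stretched sequences by Bukh, Loh and Nivasch \cite{BLN} and P\'or \cite{Por}. The propagation from a small seed resembles spatial coupling in coding theory \cite{KRU}.

Fix $L\ge0$. Put $T_0=L^2$, and let $T_{k+1}$ be the first time at which all colors have appeared in $[T_k,T_{k+1}]$. Define
\[
F_L=\{T_k>k\text{ for all }k\ge1\}.
\]
The gaps $T_{k+1}-T_k$ are independent, and their laws do not depend on $L$. The first is the maximum of $m$ independent exponentials of rate $\alpha$. Each later gap is the maximum of $m-1$ of them, because one color appears at $T_k$, and so it has mean $H_{m-1}/\alpha$. If this mean exceeds $1$, then $\inf_{k\ge1}(T_k-T_1-k)$ is finite almost surely. Since $T_1\ge L^2$ is unbounded and independent of this infimum,
\begin{equation}\label{PF}
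\pr(F_0)>0\quad\text{and}\quad\lim_{L\to\infty}\pr(F_L)=1\qquad\text{if }\alpha<H_{m-1}.
\end{equation}

\begin{lemma}[Below the diagonal]\label{slow}
Let $d\ge L^2$. On $F_L$, for all large $M$, the $L$-tail has a separator supported on the coordinates $k$ with $T_k\le d$.
\end{lemma}

\begin{proof}
Let $K$ be the largest index with $T_K\le d$. On $F_L$ we have $K\le d$. The arrivals in $[T_k,T_{k+1})$ miss some color. Let $v_k\in W_{[m]}$ have entry $1-m$ at that color and entry $1$ elsewhere. For $l\ge1$, choose $t_l<T_l$ larger than every arrival before $T_l$. Set
\[
\beta_k=M^{-(t_1+\dots+t_k)}v_k\quad(0\le k\le K),\qquad\beta_k=0\quad(k>K).
\]

Consider an arrival $u\le d$ of color $c$ in $[T_k,T_{k+1})$. In \eqref{stair}, the exponent of $M$ increases from coordinate $l-1$ to coordinate $l$ by $u$ if $l\le u$, and by $j^2\le u$ otherwise. For $1\le l\le k$ we have $l<T_l\le u$, so this increase exceeds $t_l$. For $l>k$ it is at most $u<t_l$. Hence $y_k\beta_{k,c}$ has a strictly larger power of $M$ than every other term of the score. Its coefficient is $|g_k|>0$, so the score is positive for large $M$. There are only finitely many arrivals to consider.
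\end{proof}

For $L\ge1$, let $G_L(S)$ be the event that, for every $j\ge L$, the colored Gaussian sequences of layer $j$ exhaust
\[
I_j=\{k:(j+1)^2\le k<(j+2)^2\}
\]
for $S$. Layer $j$ has $\alpha(2j+1)$ arrivals per color on average, and $|I_j|=2j+3$. If $|S|\ge2$ and $\alpha>2-2/|S|$, the failure probabilities are summable by Lemma~\ref{count}. The layers are independent. Each succeeds with positive probability, since every color may surround the origin in $\R^{I_j}$. Therefore
\begin{equation}\label{PG}
\pr(G_1(S))>0\quad\text{and}\quad\lim_{L\to\infty}\pr(G_L(S))=1\qquad\text{if }|S|\ge2,\ \alpha>2-2/|S|.
\end{equation}

\begin{lemma}[Above the diagonal]\label{fast}
Let $L\ge1$. Let $\mathcal C$ be a closed cone of arrays with entries in $W_S$, not depending on $M$. Suppose that it contains no nonzero array supported on the coordinates $k<(L+1)^2$. On $G_L(S)$, for all large $M$, no nonzero array in $\mathcal C$ gives nonnegative scores to the whole $L$-tail.
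\end{lemma}

\begin{proof}
Suppose that such arrays $\beta=\beta(M)$ exist along a sequence $M\to\infty$. For each $j\ge0$, normalize $(M^{kj^2}\beta_k)_{0\le k\le d}$ to have norm one. After passing to a subsequence, these arrays converge, for every $j$, to a nonzero limit $\beta^{(j)}$.

If $i<j$ and $\beta^{(i)}_k\ne0$, then $\beta^{(j)}_l=0$ for all $l<k$, because
\begin{equation}\label{order}
\frac{M^{lj^2}\|\beta_l\|}{M^{kj^2}\|\beta_k\|}
=M^{(l-k)(j^2-i^2)}\,\frac{M^{li^2}\|\beta_l\|}{M^{ki^2}\|\beta_k\|}\longrightarrow0 .
\end{equation}

We claim that $\beta^{(j)}$ is supported on $[(j+1)^2,d]$ for every $j\ge L$. Since $\beta^{(0)}\in\mathcal C$, it has a nonzero entry at some $k\ge(L+1)^2$. The case $j=L$ then follows from \eqref{order}.

Assume the claim for $j$. Then $(j+1)^2\le d$, so all of layer $j$ is present. For an arrival $u$ of color $c$ in this layer, put $\tilde y=M^{-\lfloor u\rfloor(u-j^2)}y$. By \eqref{stair},
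\[
|\tilde y_k|\le|g_k|M^{kj^2}\quad(k\le u),\qquad\tilde y_k=g_kM^{kj^2}\quad(k>u).
\]
Divide the score of $\tilde y$ by the norm of $(M^{kj^2}\beta_k)_k$ and take the limit. The terms with $k\le u$ vanish by the induction hypothesis, which gives $\sum_kg_k\beta^{(j)}_{k,c}\ge0$. Layer $j$ exhausts $I_j$, so $\beta^{(j)}$ must have a nonzero entry at some $k\ge(j+2)^2$. By \eqref{order}, the claim holds for $j+1$.

For large $j$ the claim contradicts $\beta^{(j)}\ne0$.
\end{proof}

\subsection*{The examples}

\begin{proof}[Proof of Theorem~\ref{coarse}]
Use the whole staircase. On $F_0$ it is not Tverberg for large $M$, by Lemma~\ref{slow}. By \eqref{PF}, this event has a positive probability that does not depend on $d$.

With positive probability, layer $0$ exhausts the coordinates $\{0,1,2,3\}$. This happens, for example, if the points $(g_1,g_2,g_3)/|g_0|$ of each color contain the origin in the interior of their hull. Indeed, affine functions that are nonnegative near the origin and sum to zero must all vanish. This event is independent of $G_1([m])$, so by \eqref{PG} both occur with a positive probability that does not depend on $d$.

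When both occur, apply Lemma~\ref{fast} with $L=1$ to the cone of arrays that give nonnegative scores to layer $0$. For large $M$ there is no weak separator, so the partition is Tverberg.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fragile}, part 1]
Use the $L$-tail together with layer $0$, and multiply the rate of layer $0$ by a number $\gamma(L)$. As $\gamma(L)$ grows, each color surrounds the origin in any fixed number of coordinates with probability tending to one. We can therefore choose $\gamma(L)$ so that, for all $\alpha\ge1$, layer $0$ exhausts the coordinates $k<(L+1)^2$ with probability at least $1-1/L$.

Let $L=L(d)\to\infty$ so slowly that $L^2+\gamma(L)=o(\min\{d,t_d\})$. By \eqref{PG} and Lemma~\ref{fast}, the sample is Tverberg with high probability. With high probability layer $0$ has at most $t_d$ points. By \eqref{PF} and Lemma~\ref{slow}, deleting them leaves, with high probability, a sample that has a separator.
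\end{proof}

\begin{proof}[Proof of Theorem~\ref{fragile}, part 2]
We replace layer $0$ by a seed that acts on any $m-1$ colors but not on all $m$.

\emph{Construction.} Let $q=q(L)\le1/L$ be a small number chosen below. Put
\[
r=\lceil q^{1/2-m}\rceil,\qquad d'=d-r,
\]
and let $L=L(d)\to\infty$ so slowly that $L^2+Lr=o(d)$. Take the $L$-tail in $\R^{d'+1}$ and append $r$ new coordinates. Mark each vector independently with probability $1/L$. Marked vectors receive independent standard Gaussians in the new coordinates, and unmarked vectors receive zeros.

Next add $r$ \emph{groups}. Group $a$ contains, independently for each color, $\Poi(\alpha q)$ vectors of the form
\[
(\varepsilon\xi,e_a)\in\R^{d'+1}\times\R^r,
\]
where each $\xi$ is an independent copy of $(|g_0|,g_1,\dots,g_{d'})$. The total mass is $d'-L^2+rq=(1+o(1))d$.

\emph{Any $m-1$ colors intersect.} Fix $S$ with $|S|=m-1$. Suppose that an array with entries in $W_S$ makes all scores nonnegative, and let $\beta$ be its restriction to the old coordinates. In each group that contains all colors of $S$, choose one vector of each of these colors and add their scores. The contributions of $e_a$ cancel, so
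\begin{equation}\label{seed}
\sum_{c\in S}\sum_{k=0}^{d'}\xi^{(c)}_k\beta_{k,c}\ge0 .
\end{equation}
These inequalities define a closed cone $\mathcal C_S$ that does not depend on $M$ or $\varepsilon$. For $\alpha\ge1$ their number is binomial with mean at least $r(1-e^{-q})^{m-1}$, which tends to infinity as $q\to0$.

For a fixed $\beta\ne0$, the left side of \eqref{seed} is not almost surely zero. It has mean zero because $\sum_c\beta_{0,c}=0$, so it is negative with positive probability. By compactness of the unit sphere, sufficiently many independent inequalities \eqref{seed} exclude all nonzero arrays supported on $k<(L+1)^2$, with probability as close to one as we wish. Choose $q(L)$ so that this probability is at least $1-1/L$. The choice does not depend on $d$.

The unmarked vectors form an $L$-tail of rate $\alpha(1-1/L)$. By \eqref{PG} and Lemma~\ref{fast}, with high probability they and $\mathcal C_S$ force $\beta=0$. The marked vectors have intensity of order $d/L$, which is much larger than $r$. By Lemma~\ref{count}, with high probability they exhaust the new coordinates for $S$. The whole array must then vanish. Thus the sample exhausts all coordinates for each of the $m$ sets $S$, for every $\varepsilon>0$.

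\emph{All $m$ colors do not intersect.} The probability that some group contains every color is at most $r(\alpha q)^m\to0$. Suppose that none does. Define an array $\beta'$ on the new coordinates by giving $\beta'_a$ the entry $1-m$ at a color missing from group $a$, and the entry $1$ elsewhere.

By \eqref{PF} and Lemma~\ref{slow}, with high probability the $L$-tail has a separator $\beta$ on the old coordinates. As $\varepsilon\to0$, the array $\beta+\sqrt\varepsilon\,\beta'$ has positive limiting scores on the tail and scores $\sqrt\varepsilon+O(\varepsilon)$ on the groups. It is therefore a separator for small $\varepsilon$.

Finally, add a sufficiently small independent Gaussian error to each point of $\R^d$. This makes the distribution continuous and preserves both conclusions, since they are open conditions.
\end{proof}

We record one more property of this example. By the law of large numbers, the largest $k$ with $T_k\le d'$ is $(\alpha/H_{m-1}+o(1))d$ with high probability. Hence there is a fixed set $J$ of at most $d/2$ coordinates of $\R^d$ such that, for $\alpha<H_{m-1}/3$, the affine functions of the separator depend only on $J$ with high probability.

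\begin{proof}[Proof of Theorem~\ref{expo}]
We combine the last example with a second staircase. In the second staircase, one rare point will make the hull of its class contain the whole first example. That class then imposes no condition, and the remaining $m-1$ classes intersect.

Put $a_m=\lceil\sqrt{\ln m}\rceil$ and $\alpha=xa_m$, where $x>0$ is rational. For each $m$, fix all parameters to work for those of the first $m$ positive rationals $x$ that satisfy $9\le\alpha<H_{m-1}/3$. Every fixed rational $x>0$ is eventually among them. We use three independent colored samples in $\R^d$.
\begin{itemize}
\item $A$ is the Poisson sample of Theorem~\ref{fragile}, part 2, with parameter $\alpha$. Choose $d=d_m\ge m$ so large that, with probability at least $1-1/m$, every $m-1$ hulls intersect and there is a separator $f$ depending only on the coordinates in $J$.
\item $B$ is the whole staircase of rate $\alpha$, with $d-1$ in place of $d$. We regard its vectors themselves as points of $\R^d$. Place its coordinates $k\le d/3$ outside $J$, and let $e$ be the unit vector of its coordinate $0$.
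\item $Z$ has $\Poi(x/m)$ points of each color, uniform in a small ball around $-e$.
\end{itemize}

\emph{The sample $B$ has a linear separator that does not involve $J$, with probability $1-o(1)$.} Each gap $T_{k+1}-T_k$ is at most $6$ with probability at most $\delta=(1-e^{-6\alpha})^{m-1}=o(1)$. If $T_k\le3k$, then at least half of the first $k$ gaps are at most $6$. Consequently
\[
\pr(T_k\le3k\text{ for some }k\ge1)\le\sum_{k\ge1}2^k\delta^{k/2}=o(1).
\]
Outside this event, Lemma~\ref{slow} gives a separator $h$ consisting of linear functions of the staircase coordinates $k\le d/3$.

\emph{A given color $c$ of $B$, together with $-e$, surrounds the origin with probability $1-o(1)$.} Apply Lemma~\ref{count} with $S=\{c\}$ and $a=3$. Outside an event of probability at most $\sum_{j\ge0}Ce^{-\kappa\alpha(2j+1)}=o(1)$, the event $G_1(\{c\})$ occurs and layer $0$ exhausts $\{1,2,3\}$ for $\{c\}$.

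Layer $0$ and $-e$ then exhaust $\{0,1,2,3\}$ for $\{c\}$. Indeed, a functional $\sum_{k\le3}b_ky_k$ that is nonnegative at $-e$ has $b_0\le0$. If it is also nonnegative on color $c$ in layer $0$, then $\sum_{k=1}^3b_kg_k\ge0$ there. This forces $b_1=b_2=b_3=0$, and then $b_0=0$. By Lemma~\ref{fast}, the origin is interior to the hull of $-e$ and the points of $B$ of color $c$. This remains true when $-e$ is moved within a sufficiently small ball.

\emph{Combining the samples.} Let $\Lambda$ multiply the coordinates in $J$ by $\varepsilon$ and all other coordinates by $\varepsilon^3$. The final sample is $\Lambda A\cup B\cup Z$. In each color it is a Poisson process of intensity $xn_mD_m$, where $D_m$ is continuous, $n_m\ge m$ for large $m$, and neither depends on $x$.

Suppose that $Z$ is empty, and consider $f\circ\Lambda^{-1}+\varepsilon^{-2}h$. On $\Lambda A$, the first term has positive scores independent of $\varepsilon$ and the second is $O(\varepsilon)$. On $B$, the first term is $O(\varepsilon^{-1})$ and the second has positive scores of order $\varepsilon^{-2}$. For small $\varepsilon$ this is a separator.

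Suppose that $Z$ is nonempty, and let $c$ be its smallest color. Since $Z$ is independent of $B$, with probability $1-o(1)$ the hull of color $c$ contains a neighborhood of the origin. For small $\varepsilon$ it contains all of $\Lambda A$. It therefore contains a common point of the other $m-1$ colors of $\Lambda A$, and the sample is Tverberg.

The Tverberg probability thus tends to $\pr(Z\ne\varnothing)=1-e^{-x}$. Monotonicity extends this to all $x>0$ and to samples of fixed size.
\end{proof}

\subsection*{The sharp thresholds}

\begin{proof}[Proof of Theorem~\ref{bal}, part 1]
This follows directly from a theorem of Wagner and Welzl \cite{WW}: the hull of $N$ independent points from a continuous distribution on $\R^s$ contains the origin with probability at most $\pr(\Bin(N-1,\frac12)\ge s)$.

The $N$ scores are independent, identically distributed linear functionals on the space of arrays with entries in $W_{[m]}$, which has dimension $s=(m-1)(d+1)$. By Lemma~\ref{sep}, the Tverberg property almost surely places the origin in the interior of their convex hull. This persists under small perturbations. Add Gaussian errors to the functionals, apply the cited bound, and let the errors tend to zero. We obtain
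\[
\pr(\mathcal R_{m,N,D}\text{ is Tverberg})\le\pr\bigl(\Bin(N-1,\tfrac12)\ge(m-1)(d+1)\bigr),
\]
which tends to zero if $\alpha<2-2/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bal}, part 2]
Put the center at the origin. For a balanced continuous distribution, $x/\|x\|$ and $-x/\|x\|$ have the same law \cite{RS}. Lemma~\ref{count} therefore controls linear separators, and our task is to remove the constant terms.

Call a tuple of affine functions with sum zero a \emph{$t$-separator} if at most $t$ scores are nonpositive. Tolerance $t$ fails exactly when a $t$-separator exists. Put $t=\lfloor\eta d\rfloor$, and suppose that one exists with probability bounded below along a subsequence.

We use a consequence of the bounded differences inequality \cite{McD}. If a set of samples has probability bounded below, then with high probability a sample can be moved into that set by changing at most $t$ colored points. This holds because $t/\sqrt N\to\infty$. In particular, a $2t$-separator exists with high probability.

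We claim that there are deterministic numbers $b_1,\dots,b_m$, depending on $d$, with the following property. For each $0\le k\le m$, with high probability there is a $t_k$-separator satisfying
\[
f_c(0)=b_c\quad(c\le k),\qquad\text{where }t_k=(2^{k+2}-2)t .
\]
The case $k=0$ was just proved. Given the claim for $k<m$, choose such a separator as a semialgebraic function of the sample, and let $b_{k+1}$ be a median of $f_{k+1}(0)$. Each of the events $f_{k+1}(0)\ge b_{k+1}$ and $f_{k+1}(0)\le b_{k+1}$ has probability at least $\frac12-o(1)$. By concentration, with high probability the sample has a $(t_k+t)$-separator of each kind, both with the prescribed first $k$ constant terms. A convex combination of the two has $f_{k+1}(0)=b_{k+1}$ and at most $2(t_k+t)=t_{k+1}$ nonpositive scores. This proves the claim.

The numbers $b_c$ sum to zero. By symmetry of the colors, the claim for $k=m$ holds for every cyclic shift of $(b_1,\dots,b_m)$. Average the $m$ resulting tuples. With high probability this gives a linear $t'$-separator, where $t'=mt_m\le m2^{m+2}\eta d$. By Lemma~\ref{count}, however, such a separator exists with probability at most
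\[
\binom N{t'}\,\pr\bigl(\Bin(N-t',\tfrac12)\le(m-1)d\bigr).
\]
Since $\alpha m>2(m-1)$, this is exponentially small in $d$ when $\eta=\eta(m,\alpha)$ is small enough. This is a contradiction.
\end{proof}

The next proof obtains sharpness from symmetry, in the spirit of Friedgut and Kalai \cite{FK}. It uses Helly's theorem as in the sampling lemma of G\"artner and Welzl \cite{GW}.

\begin{proof}[Proof of Theorem~\ref{many}]
We first recall that the probability $\rho(\lambda)$ of a decreasing event for a Poisson process of intensity $\lambda D$ satisfies
\begin{equation}\label{iso}
-\lambda\rho'(\lambda)\ge\rho\ln(1/\rho).
\end{equation}
To see this, split a process of intensity $(1+1/s)\lambda D$ into $s+1$ independent parts of equal intensity. If the event holds for the whole process, it holds for every union of $s$ parts. The Loomis--Whitney inequality for product measures \cite{Finner} gives $\rho((1+1/s)\lambda)^s\le\rho(\lambda)^{s+1}$. Letting $s\to\infty$ proves \eqref{iso}.

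Let $X_1,\dots,X_m$ be the classes and let $Y$ be the indicator of the Tverberg property. Call a class \emph{essential} if $Y=0$ but the other hulls have a common point. By Helly's theorem, at most $d+1$ classes are essential. Put
\[
h_j=\pr(\text{class }j\text{ is essential}\mid X_1,\dots,X_j).
\]
Given $X_{<j}=(X_1,\dots,X_{j-1})$, this is a decreasing function of $X_j$. The remaining $m-j+1$ classes are exchangeable, so
\begin{equation}\label{ess}
\E(h_j\mid X_{<j})\le\frac{d+1}{m-j+1}.
\end{equation}
Moreover, $\E(Y\mid X_1,\dots,X_j)+h_j$ does not depend on $X_j$. The martingale decomposition of $Y$ therefore gives
\begin{equation}\label{var}
P(1-P)=\sum_{j=1}^m\E\Var(h_j\mid X_{<j}).
\end{equation}

Fix $j$ and write $\rho_t=\pr(h_j>t\mid X_{<j})$. Then
\[
\Var(h_j\mid X_{<j})=2\int_0^1\!\!\int_0^t\rho_t(1-\rho_s)\,ds\,dt\le2\int_0^1t\rho_t(1-\rho_t)\,dt .
\]
On the other hand, differentiate with respect to the intensity of class $j$ alone. Symmetry and \eqref{iso} give
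\[
\frac{\lambda P'}m\ge\E\int_0^1\rho_t\ln(1/\rho_t)\,dt .
\]
Since $1-\rho_t\le\ln(1/\rho_t)$, every term of \eqref{var} is at most $2\lambda P'/m$.

Most terms are smaller. Put $R=m/(d+1)$ and suppose that $m-j+1\ge m/\sqrt R$. By \eqref{ess} and Markov's inequality, $t\rho_t\le R^{-1/2}$. Thus $\rho_t\le R^{-1/4}$ or $t\le R^{-1/4}$, and in either case
\[
t(1-\rho_t)\le\frac4{\ln R}\ln(1/\rho_t).
\]
The number of other indices $j$ is at most $m/\sqrt R\le m/\ln R$. Summing in \eqref{var} yields $P(1-P)\le10\lambda P'/\ln R$, as required.

Finally, choose $n^*$ with $P(n^*)=\frac12$. The inequality says that $\ln(P/(1-P))$ has derivative at least $(\ln R)/10$ with respect to $\ln\lambda$. If $R\to\infty$, then $P((1-\epsilon)n^*)\to0$ and $P((1+\epsilon)n^*)\to1$. A Tverberg partition needs at least $m$ points, so $mn^*\to\infty$ and the total Poisson sample size is concentrated. The same limits therefore hold for $p$.
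\end{proof}

\begin{proof}[Proof of Corollary~\ref{allbal}]
We may always take for $n^*$ the least $n$ with $p(n)\ge\frac12$, so it suffices to argue along subsequences. If $m$ is constant, Theorem~\ref{bal} applies. If $d=o(m)$, Theorem~\ref{many} applies.

In the remaining case, $m\to\infty$ and $m=O(d)$, and the threshold is $2d$. At $n=(2+\epsilon)d$, Chernoff's bound and Lemma~\ref{count} with $W=\R e_c$ show that a given hull misses the center with probability exponentially small in $d$. All hulls therefore contain it with high probability. At $n=(2-\epsilon)d$, fix $k>2/\epsilon$. By part 1 of Theorem~\ref{bal}, with high probability the first $k$ hulls already have no common point.
\end{proof}

\end{document}
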